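# Summary Automata for the Sampled Global Behavior of Disjunctive Timed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a disjunctive timed network (DTN), arbitrarily many copies of a timed automaton run together, and a transition may require that another copy occupies a given location. Known summary automata describe what a fixed number of these processes can do. We construct one that also describes the whole population: it records which locations are occupied, and which are empty, at and between the points of a periodic grid with $k$ points per time unit. The construction is exact for finite computations, with any number of clocks and arbitrary invariants. Checking regular properties of these records is EXPSPACE-complete for $k$ in unary. We then classify all fixed conditions on the final number of processes per location: reachability is either in EXPSPACE, or undecidable already with one clock and no invariants. Deadlock detection is in EXPSPACE if no transition is guarded by its own source location, and is undecidable in general. Finally, we show that neither the bound $k$ nor the restriction to finite computations can be removed from the construction.

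## 1 Introduction

A distributed protocol is usually meant to work for any number of participants, and its correctness often depends on real time. *Disjunctive timed networks* (DTNs) are among the few models in which both aspects can be verified automatically, even with several clocks per process [16]. All processes run the same timed automaton (TA). They communicate through *location guards*: a guarded transition is available only while some other process is in the location that it names.

André, Eichler, Jacobs and Karra [5] showed that such a network can be replaced by a *summary automaton*, an ordinary TA with the same local behaviors, provided that locations used in guards have no invariants. André, Jacobs, Karra and Sankur [6] extended this approach to invariants, for finite traces. Both summaries follow a fixed number of processes. As pointed out in [5], this is not enough to detect deadlocks or to express that all processes do something together.

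The obstacle is that a process which enables a guard can no longer be forgotten afterwards. It is itself subject to the global property, so it may need helpers of its own, earlier or later. In dense time this regress need not end. We determine exactly when finitely many helpers suffice, and show that a finite automaton can check this.

**Motivating Example: Requests and Acknowledgements.** Each process has one clock $x$ and acts as a client or as a server. Location guards are written in brackets.

$$\hat q\xrightarrow{0<x<1,\ x\leftarrow0}\mathit{req}\xrightarrow{x=0}\mathit{wait}\xrightarrow{x<1,\ [\mathit{ack}]}\mathit{done}$$

$$\hat q\xrightarrow{[\mathit{req}],\ x\leftarrow0}\mathit{busy}\xrightarrow{x=1}\mathit{ack}\xrightarrow{x=1}\mathit{done}$$

Can all processes reach $\mathit{done}$? Locally nothing seems wrong. A request can occur anywhere in $(0,1)$, an acknowledgement can occur anywhere in $(1,2)$, and a client can finish whatever the time of its request. However, it finishes only thanks to a strictly earlier request. So the earliest client never finishes, and the answer is negative for every network size. With $x\le 1$ on the transition out of $\mathit{wait}$, two processes succeed.

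**Contributions.** Our positive results allow any number of clocks and arbitrary invariants, and need no assumption about timelocks.

1. The *footprint* of a finite computation lists the occupied locations at and between the points of a grid with $k$ points per time unit. We prove that the footprints of a DTN form an effectively regular language. We obtain a summary automaton that captures footprints jointly with the exact timed behavior of any fixed number of processes (Theorem 2).
2. Checking regular properties of footprints is EXPSPACE-complete for $k$ in unary (Theorem 3). The upper bound extends to networks with a finite-state controller that moves only at grid times and can test locations for emptiness (Corollary 1).
3. We give a decidability dichotomy for all fixed counting conditions on the final configuration (Theorem 4). We also show that deadlock detection is undecidable even in the class of [5], but is in EXPSPACE when no transition is guarded by its own source (Theorem 5).
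4. Without a bound on $k$, checking footprints is undecidable (Proposition 1). For infinite computations, an exact summary by a timed Büchi automaton need not exist (Proposition 2).

**Related work.** Disjunctive guards go back to Emerson and Kahlon [14]. Spalazzi and Spegni [16] proved cutoffs for their timed version without invariants on guard locations. The closest works to ours are [5,6]. The preprint version of [6] also treats reachability of a single configuration described by tests $\#q=0$ and $\#q\ge1$, with an exponential blow-up over its EXPSPACE algorithm for local reachability. Theorem 3 places that problem in EXPSPACE, together with regular properties involving unboundedly many such tests. With a timing parameter, global reachability is undecidable even for one clock and no invariants [7]. Our negative results use no parameters.

Timed networks with rendezvous and a controller have decidable safety for one clock per process, but not for two [1,2]. Networks without a controller are analyzed in discrete time in [4]. For untimed disjunctive systems, the set of occupied locations is an exact abstraction of finite computations [13].

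We reuse several known ideas. Keeping a first and a last visitor of each location underlies the pruning theorem for immediate observation nets [15]. We apply it along two orders at once: the fractional parts of time, and the steps within an instant. Our deformations of time are the timed automorphisms of [10], and order-preserving relabelings play a related role for continuous Petri nets with ordered data [9]. Abstracting dense values by their order type is standard in constraint LTL [12]. Encoding computations by events one time unit apart goes back to [3].

**Outline.** Section 2 defines the model and footprints. Section 3 constructs the summary automaton and applies it. Section 4 determines the limits of decidability, and Section 5 concludes.

## 2 Preliminaries

A *clock constraint* is a conjunction of conditions $x\sim a$ and $x-y\sim a$, where $x,y$ are clocks, ${\sim}\in\{<,\le,=,\ge,>\}$, and $a$ is an integer written in binary. The fractional part $\langle t\rangle$ of a time $t$ is called its *phase*.

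**Guarded Timed Automata.** A *gTA* $A=(Q,\hat q,C,\mathcal T,\mathit{Inv})$ has finite sets of locations $Q$, clocks $C$ and transitions $\mathcal T$, an initial location $\hat q$, and a clock constraint $\mathit{Inv}(q)$ for each location. A transition $(q,g,r,\gamma,q')$ has a clock constraint $g$, a reset set $r\subseteq C$ and a *location guard* $\gamma\in Q\cup\{\top\}$. We assume $\mathbf 0\models\mathit{Inv}(\hat q)$.

Ignoring location guards gives a TA $UG(A)$ with the usual semantics. A configuration is a pair $(q,v)$ with $v\models\mathit{Inv}(q)$. A delay increases all clocks and must respect the invariant throughout. A discrete transition checks $g$ and resets $r$. We add no implicit stuttering transitions.

A *run* is a finite sequence of delays and discrete transitions of $UG(A)$ from $(\hat q,\mathbf0)$. A step whose location guard is $\gamma\neq\top$ is a *request* for $\gamma$.

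**Networks.** In $A^n$, where $n\ge1$, there are $n$ copies of $A$, called *processes*. They delay together and take discrete transitions one at a time. A request for $\gamma$ is possible only if *another* process is in $\gamma$. The DTN $A^\infty$ is the family of all $A^n$.

A *computation* is a sequence of such steps from $(\hat q,\mathbf 0)^n$. Computations are finite, except in Proposition 2. We split and merge delays freely. A *position* of a run or computation is an occurrence of a configuration in it, and its *time* is the sum of the preceding delays. *Projecting* a computation onto some processes deletes the other processes and their discrete transitions.

### 2.1 Parameterized Verification Problems

Our starting point is the following result, which our proofs do not use.

**Theorem 1 ([5, Theorem 2]).** *Suppose that no location used in a guard of $A$ has an invariant. Add a global clock $t$, and replace each location guard $\gamma$ by $t\ge\delta(\gamma)$, where $\delta(\gamma)$ is the minimal time at which $\gamma$ is reachable in $A^\infty$. Delete the transition if $\gamma$ is unreachable. Then $i$ independent copies of the resulting TA generate exactly the projections of the computations of $A^\infty$ onto the first $i$ processes.*

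We now add an observation of all processes.

**Grids and Footprints.** A *$k$-grid* consists of real *offsets* $0=\varphi_0<\dots<\varphi_{k-1}<1$. Put $\varphi_k=1$. The intervals $(\varphi_j,\varphi_{j+1})$ are the *gaps*. A *grid time* is a time whose phase is an offset.

A run or computation is *sampled* if it is given as a concatenation of $\ell\ge1$ *cells*, each with one of three types:

- $\mathsf{snap}$: a single configuration, at a grid time;
- $\mathsf{inst}$: a possibly empty sequence of discrete transitions, at a grid time;
- $\mathsf{span}$: a path from one grid time to the next, with no discrete transition at either of these two times.

Several cells may share a grid time. For cell $s$, let $I_s$ be the open time interval that it covers if it is a span, and the singleton of its time otherwise.

The *footprint* of a sampled computation is the word
$$w=(\sigma_1,Z_1)\cdots(\sigma_\ell,Z_\ell),$$
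where $\sigma_s$ is the type of cell $s$, and $Z_s$ is the set of locations occupied by some process at some position of that cell. Let $\mathcal F_k(A)$ be the set of footprints over all network sizes and all $k$-grids. From now on, *word* means a nonempty word of this form with all $Z_s\neq\emptyset$.

Footprints contain negative information: $q\notin Z_s$ says that no process visits $q$ in cell $s$. The grid restricts only the observer, and processes still move at arbitrary real times. The offsets $j/k$ give periodic sampling. Other choices give snapshots at any $k-1$ real times. In particular, every computation can be sampled on a 2-grid so that it ends with a snap.

A sampled run *fits* $w$ if it has the cell types $\sigma_1,\dots,\sigma_\ell$, and all locations that it visits or requests in cell $s$ belong to $Z_s$. A sampled computation of $UG(A)^i$ fits $w$ if its $i$ runs do. Every projection of a computation with footprint $w$ fits $w$.

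*Example 1.* For the motivating example and $k=1$, let
$$w_0=(\mathsf{span},\{\hat q,\mathit{req},\mathit{wait},\mathit{busy}\})\ (\mathsf{span},\{\mathit{wait},\mathit{busy},\mathit{ack},\mathit{done}\})\ (\mathsf{snap},\{\mathit{done}\}).$$
Each listed location is visited in its cell by a run that fits $w_0$. Nevertheless, $w_0$ is not a footprint.

### 2.2 Symbolic Semantics

**Warps.** A *warp* is an increasing bijection $h$ of $[0,1]$, extended by $h(t+a)=h(t)+a$ for integers $a$. Every strictly increasing map between finite subsets of $(0,1)$ extends to a warp.

**Lemma 1.** *Applying a warp $h$ to all times of a sampled run or computation on a grid $\varphi$ gives a sampled run or computation on the grid $h(\varphi)$, with the same discrete transitions in each cell.*

*Proof.* Each clock value, and each difference of clock values, has the form $t-t'$, where $t,t'$ are among the current time, the reset times and $0$. For an integer $a$, we have $t\sim t'+a$ iff $h(t)\sim h(t')+a$. So all clock constraints keep their truth values, including during delays. ∎

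Consequently, every word of $\mathcal F_k(A)$ is a footprint on every $k$-grid.

**Regions.** Fix a grid. An *extended state* $(q,v,t,c)$ consists of a configuration, the global time $t$, and a *reference phase* $c\in[0,1)$ that never changes. We treat
$$\langle t-\varphi_0\rangle,\ \dots,\ \langle t-\varphi_{k-1}\rangle,\ \langle t-c\rangle$$
as additional clocks that return to $0$ on reaching $1$. The *region* of an extended state is its location together with the clock region of all clocks, in the standard form that respects diagonal constraints [3,8]. Omitting the last clock gives its *grid region*. A region is *initial* if it contains some $(\hat q,\mathbf 0,0,c)$.

We use the standard properties of regions. The set $\mathit{Reg}$ of regions has size exponential in $|A|+k$, and the region graph is computable in exponential time. Every timed path induces a path in this graph. Every path in the graph can be followed from every extended state in its first region. Because of the additional clocks, a region also determines the order of $\langle t\rangle$, $c$ and the offsets, including equalities.

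## 3 A Summary Automaton for Global Behavior

We first characterize footprints by conditions on single runs. We then show that a finite automaton can check these conditions. Fix a gTA $A$, a $k$-grid and a word $w=(\sigma_1,Z_1)\cdots(\sigma_\ell,Z_\ell)$. Let $V=\{(s,q)\mid q\in Z_s\}$.

### 3.1 Certificates for Footprints

A computation has transitions at only finitely many phases. A chain of helpers therefore cannot move to smaller and smaller phases of a gap, nor to larger and larger ones. We express this by two rankings of $V$, one for each *side* $d\in\{\mathsf L,\mathsf R\}$.

Consider a side $d$ and a reference phase $c$ that lies in a gap. A request at time $t$ is

- *level* if $\langle t\rangle=c$;
- *outer* if $\langle t\rangle$ lies in the same gap as $c$ and on side $d$ of it, that is, $\langle t\rangle<c$ for $d=\mathsf L$ and $\langle t\rangle>c$ for $d=\mathsf R$.

If $c$ is an offset, no request is level or outer. Given a ranking $\alpha_d:V\to\mathbb R$, a number $\theta$ *admits* a request for $\gamma$ in cell $s$ if both of the following hold:
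$$\text{outer}\ \Rightarrow\ \alpha_d(s,\gamma)<\theta,\qquad\qquad \text{level}\ \Rightarrow\ \alpha_d(s,\gamma)\le\theta .$$

We must also exclude circular help within one instant. For this we use two *roles* $e\in\{\mathsf{open},\mathsf{close}\}$.

A *marked run for $(s,q)\in V$* is a run that fits $w$, with a distinguished position, its *mark*. The mark lies in cell $s$, at location $q$, and at a time in $I_s$. The reference phase of the run is the phase of its mark.

**Definition 1.** A *certificate* for $w$ consists of rankings $\alpha_{\mathsf L},\alpha_{\mathsf R}:V\to\mathbb R$, strict total orders $\prec^s_{d,e}$ on $Z_s$, and marked runs $W(s,q,d,e)$ for $(s,q)$, called *witnesses*. For all $(s,q)\in V$, sides $d$ and roles $e$, we require:

- **(C1)** For side $d$, the number $\alpha_d(s,q)$ admits every request of $W(s,q,d,e)$.
- **(C2)** Consider the requests of $W(s,q,d,e)$ in cell $s$ at the time of the mark. Those before the mark (if $e=\mathsf{open}$), or those after it (if $e=\mathsf{close}$), are for locations $\gamma\prec^s_{d,e}q$.

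*Example 2.* The word $w_0$ has no certificate. A marked run for $(1,\mathit{req})$ requests $\mathit{ack}$ in cell 2 at a smaller phase, which forces $\alpha_{\mathsf L}(2,\mathit{ack})<\alpha_{\mathsf L}(1,\mathit{req})$. A marked run for $(2,\mathit{ack})$ has a level request for $\mathit{req}$, which forces $\alpha_{\mathsf L}(1,\mathit{req})\le\alpha_{\mathsf L}(2,\mathit{ack})$.

**Lemma 2.** *Every $w\in\mathcal F_k(A)$ has a certificate.*

*Proof.* By Lemma 1, some computation $\pi$ has footprint $w$ on our grid. Let $P$ be a finite set containing the offsets, the phases of all discrete transitions of $\pi$, and a point of each gap. Split delays so that $\pi$ has a position at each of its times with phase in $P$.

Call a position of cell $s$ *relevant* if its time is in $I_s$ and its phase is in $P$. A *sighting* of $(s,q)$ is a relevant position of cell $s$ at which some process is in $q$. Every $(s,q)\in V$ has a sighting, because locations change only at discrete transitions and every cell has a relevant position. Moreover:

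> (∗) The positions immediately before and immediately after a request for $\gamma$ in cell $s$ are both sightings of $(s,\gamma)$.

Indeed, the guard is satisfied by another process, which does not move in that step.

For given $d$ and $e$, order the relevant positions of cell $s$ as follows. Compare times first, increasingly for $\mathsf L$ and decreasingly for $\mathsf R$. Order simultaneous positions along $\pi$ for $\mathsf{open}$, and against $\pi$ for $\mathsf{close}$.

Take the first sighting of $(s,q)$ in this order. Its phase $c$ does not depend on $e$. Set $\alpha_d(s,q)=c$ if $d=\mathsf L$, and $\alpha_d(s,q)=-c$ if $d=\mathsf R$. Let $W(s,q,d,e)$ be the run of a process that is in $q$ at this sighting, marked there. Let $\prec^s_{d,e}$ order $Z_s$ by first sightings, breaking ties arbitrarily.

By (∗), a request for $\gamma$ in cell $s'$ at time $t$ implies
$$\alpha_{\mathsf L}(s',\gamma)\le\langle t\rangle\qquad\text{and}\qquad\alpha_{\mathsf R}(s',\gamma)\le-\langle t\rangle .$$
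This gives (C1). For a request as in (C2), (∗) gives a sighting of $(s,\gamma)$ that strictly precedes the mark in our order. Hence $\gamma\prec^s_{d,e}q$. ∎

For the converse, we assemble a finite network from warped copies of the witnesses.

**Lemma 3.** *Suppose that $w$ has a certificate. Let $i\ge0$, and let $\xi$ be a sampled computation of $UG(A)^i$ that fits $w$. Then some $A^n$ has a sampled computation with footprint $w$ whose projection onto the first $i$ processes is $\xi$.*

*Proof.* Only the order of ranks matters, so assume that they lie in $\{1,\dots,m\}$. The *phases of a witness* are those of its discrete transitions and its mark. Let $N$ bound the number of phases of each witness.

*Sites.* In each gap choose finite sets of phases, called *blocks*, each with at least $N$ elements and arranged as
$$B^{\mathsf L}_0<B^{\mathsf L}_1<\dots<B^{\mathsf L}_m<B^{\mathsf R}_m<\dots<B^{\mathsf R}_1<B^{\mathsf R}_0 .$$
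Choose them so that $B^{\mathsf L}_m$ contains every phase in this gap at which $\xi$ has a discrete transition.

A *site* is a pair $(s,t)$ with $t\in I_s$ such that $\langle t\rangle$ is an offset or lies in a block. There are finitely many sites. Each has a side and an *offer* $Y(s,t)\subseteq Z_s$:

- If $\langle t\rangle$ is an offset, the side is $\mathsf L$ and $Y(s,t)=Z_s$.
- If $\langle t\rangle\in B^d_\theta$, the side is $d$ and $Y(s,t)=\{q\in Z_s\mid\alpha_d(s,q)\le\theta\}$.

Thus the offer is empty for $\theta=0$ and is all of $Z_s$ for $\theta=m$.

*Processes.* The first $i$ processes follow $\xi$. For every site $(s,t)$ with side $d$ and every $q\in Y(s,t)$, add two new processes, the *opener* and the *closer* of $q$ at this site. They follow warped copies of $W(s,q,d,\mathsf{open})$ and $W(s,q,d,\mathsf{close})$.

The warp for a witness with reference phase $c$ fixes all offsets. In a gap that does not contain $c$, it sends the phases of the witness into $B^{\mathsf L}_m$. If a gap contains $c$, it also contains $\langle t\rangle$, and $\langle t\rangle\in B^d_\theta$ for some $\theta\ge\alpha_d(s,q)\ge1$. In this gap the warp sends

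- $c$ to $\langle t\rangle$;
- the phases on side $d$ of $c$ into $B^d_{\theta-1}$;
- the remaining phases into the block of index $m$ of the opposite side.

The sizes and the arrangement of the blocks allow this assignment to be strictly increasing. By Lemma 1, the result is a run that fits $w$. Its mark is at time $t$ in cell $s$.

Every discrete transition of every process now happens at a site. Furthermore, *every request at a site is for a location in its offer*. At offsets and in blocks of index $m$, this holds because all runs fit $w$. The remaining requests come from level or outer requests of a witness. A level request is sent to $B^d_\theta$, and its rank is at most $\theta$ by (C1). An outer request is sent to $B^d_{\theta-1}$, and its rank is at most $\theta-1$ by (C1).

*Scheduling.* Treat the sites in order of cell and time, with the necessary delays in between. All clock constraints and invariants hold, since each process follows a run. It remains to order the transitions at one site $(s,t)$, with side $d$, so that location guards hold. Below, openers and closers are those of this site, and only transitions at this site are considered.

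1. The openers move to their marks, one after another, in increasing $\prec^s_{d,\mathsf{open}}$ order. If the opener of $q$ requests $\gamma$, then $\gamma$ is offered and precedes $q$ by (C2). So the opener of $\gamma$ is already waiting in $\gamma$.
2. The closers move to their marks. All processes other than openers and closers take all their transitions, the first $i$ in the order given by $\xi$. Meanwhile the openers occupy every offered location.
3. The openers take their remaining transitions. Meanwhile the closers occupy every offered location.
4. The closers take their remaining transitions, one after another, in decreasing $\prec^s_{d,\mathsf{close}}$ order. If the closer of $q$ requests $\gamma$, then $\gamma$ is offered and precedes $q$ by (C2). So the closer of $\gamma$ is still in $\gamma$.

Each guard is satisfied by a process other than the moving one. We thus obtain a sampled computation with the cell types of $w$ and projection $\xi$.

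All processes fit $w$, so cell $s$ visits only locations of $Z_s$. It visits all of them, because it has a site with offer $Z_s$, whose openers pass through their marks. Hence the footprint is $w$. ∎

### 3.2 An Automaton for Footprints

A certificate compares ranks of cells that may be arbitrarily far apart. However, witnesses that cross a cell boundary in the same region can exchange their prefixes and suffixes. It is therefore enough to remember the least rank with which each region is crossed, and only the order of these ranks matters.

**Lemma 4.** *There is a nondeterministic finite automaton (NFA) $\mathcal N_k(A)$ that accepts a word iff it has a certificate. Its states have size exponential in $|A|+k$, and its initial states and transitions can be recognized in exponential space.*

*Proof.* Suppose first that the rankings and orders are given. We define two relations on regions.

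- $u\to_{s,d,\theta}u'$ holds if some cell of type $\sigma_s$ leads from an extended state in $u$ to one in $u'$, visits and requests only locations of $Z_s$, and has all its requests admitted by $\theta$ for side $d$ and the ranks $\alpha_d(s,\cdot)$.
- $u\to^{q,e}_{s,d,\theta}u'$ holds if such a cell also has a position, at location $q$ and at the reference phase, that satisfies (C2) when taken as the mark. For a span, this position must lie strictly between its two grid times.

All conditions on individual steps are determined by regions. So both relations are decided by a search in the region graph, with a flag recording whether the mark has been passed. When a relation holds, a suitable cell exists from every extended state in $u$. Both relations are preserved when $\theta$ increases. They depend on $\theta$ and $\alpha_d(s,\cdot)$ only through order comparisons.

A *table* is a partial map $H:\{\mathsf L,\mathsf R\}\times\mathit{Reg}\to\mathbb R$. Inequalities involving undefined entries are false. We claim that witnesses exist iff there are tables $H_0,\dots,H_\ell$ such that, for all $d$ and $1\le s\le\ell$:

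- **(T0)** $H_0(d,u)$ is defined only for initial regions $u$.
- **(T1)** If $H_s(d,u')=\theta$, then some $u$ has $H_{s-1}(d,u)\le\theta$ and $u\to_{s,d,\theta}u'$.
- **(T2)** If $H_{s-1}(d,u)=\theta$, then some $u'$ has $H_s(d,u')\le\theta$ and $u\to_{s,d,\theta}u'$.
- **(T3)** For all $q\in Z_s$ and roles $e$, with $\theta=\alpha_d(s,q)$, there are $u,u'$ with $H_{s-1}(d,u)\le\theta$, $H_s(d,u')\le\theta$ and $u\to^{q,e}_{s,d,\theta}u'$.

Given witnesses, let $H_s(d,u)$ be the least $\alpha_d(s',q)$ such that some witness $W(s',q,d,e)$ is in region $u$ after $s$ cells. Leave the entry undefined if there is no such witness. Then (T0) is clear. A witness attaining the minimum proves (T1) and (T2), and $W(s,q,d,e)$ proves (T3).

Conversely, suppose that tables are given. Fix $s,q,d,e$ and put $\theta=\alpha_d(s,q)$. Take regions $u_{s-1},u_s$ from (T3). Extend them backwards by (T1) and forwards by (T2) to a sequence $u_0,\dots,u_\ell$. The entries met along the way never exceed $\theta$, so $u_{j-1}\to_{j,d,\theta}u_j$ for all $j$. By (T0), $u_0$ is initial. Follow these cells from a state $(\hat q,\mathbf0,0,c)$ in $u_0$, using the marked cell at index $s$. This gives a marked run satisfying (C1) and (C2), and proves the claim.

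The *order type* of a table says which entries are defined and how they compare. The states of $\mathcal N_k(A)$ are the order types. Those satisfying (T0) are initial, and all are accepting. There is a transition labeled $(\sigma,Z)$ between two order types if some tables of these types, together with some ranks and orders on $Z$, satisfy (T1)–(T3) for this letter.

By the claim, a certificate yields an accepting path. Conversely, take an accepting path and choose any $H_0$ of its first type. Suppose that $H_{s-1}$ has been chosen. The $s$-th transition is justified by two tables, some ranks and some orders, and the first of these tables has the same type as $H_{s-1}$. Some increasing bijection of $\mathbb R$ maps that table to $H_{s-1}$. Apply it to the ranks and to the second table to define $\alpha_d(s,\cdot)$ and $H_s$. This preserves (T1)–(T3). By induction and the claim, the word has a certificate.

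An order type takes $O(|\mathit{Reg}|\log|\mathit{Reg}|)$ bits. To test a transition, it suffices to try all orders on $Z$ and all entries and ranks in $\{1,\dots,4|\mathit{Reg}|+2|Q|\}$. This takes exponential space. ∎

### 3.3 Verification of DTNs

The *global summary automaton* $\hat A_{k,i}$ is a TA that runs $\mathcal N_k(A)$ together with $i$ copies of $A$. To begin a cell, it takes a transition of $\mathcal N_k(A)$, emits and stores its letter $(\sigma,Z)$, and checks that all copies are in $Z$. During the cell, the copies must stay in $Z$, and each location guard $\gamma\ne\top$ is replaced by the test $\gamma\in Z$. The automaton accepts at the end of a cell.

The type $\sigma$ is enforced by $k+1$ additional clocks. For each offset, one clock is reset at that offset, which is guessed during the first time unit, and then whenever it reaches $1$. The last clock checks that spans begin and end with a positive delay.

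**Theorem 2 (Global Summary Automaton).** *Let $A$ be any gTA, and let $k\ge1$ and $i\ge0$.*

1. *The set $\mathcal F_k(A)$ of footprints of finite computations is regular. A word belongs to it iff $\mathcal N_k(A)$ accepts it.*
2. *Let $w$ be a word and $\xi$ a sampled computation of $UG(A)^i$ on a $k$-grid. Then some sampled computation of $A^\infty$ has footprint $w$ and projection $\xi$ onto the first $i$ processes iff $w\in\mathcal F_k(A)$ and $\xi$ fits $w$.*

*Hence $\hat A_{k,i}$ generates exactly the pairs of a footprint and a projection that occur together in $A^\infty$.*

*Proof.* By Lemma 2, and Lemma 3 with $i=0$, footprints are exactly the words with a certificate. Lemma 4 then gives the first statement. In the second, necessity holds because projections fit the footprint. Sufficiency follows from Lemmas 2 and 3. ∎

Taking $k=2$ and hiding the letters leaves the finite local behaviors, which the summaries of [5,6] describe. Keeping the letters lets us check global properties. We specify these by an NFA $\mathcal D$ whose transitions carry a cell type and a Boolean formula over the tests $q\in Z$.

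**Theorem 3.** *Given $A$, $\mathcal D$, and $k$ in unary, deciding whether $\mathcal D$ accepts some word of $\mathcal F_k(A)$ is EXPSPACE-complete. Hardness holds for $k=1$ and one clock, without invariants or location guards.*

The lower bound uses a gadget that we need again in Section 4. For a finite alphabet and an integer $\Delta\geq1$, the *messenger* automaton has the following path for each letter $a$:
$$\hat q\xrightarrow{x\leftarrow0}\mathit{put}_a\xrightarrow{x=0}\mathit{hold}_a\xrightarrow{x=\Delta}\mathit{get}_a\xrightarrow{x=\Delta}\mathit{done}.$$

> (M) A process that completes this path is in $\mathit{put}_a$ at exactly one time $t$, and in $\mathit{get}_a$ exactly at time $t+\Delta$.

Call a footprint *tidy* if its types match $(\mathsf{inst}\ \mathsf{span})^*\,\mathsf{inst}\ \mathsf{snap}$, its last set is $\{\mathit{done}\}$, and no span contains a put or get location. By (M), a tidy footprint shows $\mathit{put}_a$ at time $t$ iff it shows $\mathit{get}_a$ at time $t+\Delta$.

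*Proof of Theorem 3.* For membership, guess a nonempty accepting path in the product of $\mathcal D$ and $\mathcal N_k(A)$, one state at a time, and apply Savitch's theorem.

For hardness, take a deterministic Turing machine whose configurations on a given input are shorter than $\Delta=2^m$, with $m$ polynomial. Write its computation as a word $a_0a_1\cdots$, padding each configuration to length $\Delta$ and ending it with a separator. For $t\ge\Delta$, the letter $a_t$ is a fixed function of $a_{t-\Delta-1},a_{t-\Delta},a_{t-\Delta+1}$, where $a_{-1}$ is a separator.

Let $A$ be the messenger automaton. The NFA $\mathcal D$ requires a tidy footprint with exactly one put location at each of the times $0,\dots,L$, for some $L$, and none later. Every nonempty sequence of letters can be spelled this way, using one messenger per letter. At time $t$, the NFA sees $a_t$ as a put and $a_{t-\Delta}$ as a get. It checks that the letters before the first get form the padded initial configuration. It also checks the local rule, with a lag of one step, and that an accepting state occurs. All this needs polynomially many states. ∎

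The construction also supports two kinds of side conditions.

**Lemma 5.** *Statements 1 and 2 of Theorem 2 hold, with an NFA of the same size, if the following are required both of computations and of fitting runs:*

- *(a) each letter also carries a set of transitions, and only these are used in its cell;*
- *(b) every process ends in a given set $K$ of grid regions.*

*Proof.* Both requirements concern single runs and are preserved by warps, so the proofs of Lemmas 2 and 3 apply unchanged. In Lemma 4, restrict the two relations to the permitted transitions. Declare an order type accepting iff it is defined only on regions whose grid region lies in $K$. The last table built from witnesses has this property. Conversely, every witness built from tables ends in a region on which the last table is defined. ∎

A *time-triggered controller* is a finite automaton that runs alongside $A^n$ and moves only at grid times. Each of its moves may test a Boolean formula on the set of occupied locations. Each transition of $A$ may be restricted to certain controller states.

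**Corollary 1.** *Whether a time-triggered controller can reach a given state for some network size is decidable in EXPSPACE, with $k$ in unary.*

*Proof.* Sample computations with a snap at each controller move. Simulate the controller together with the NFA of Lemma 5. Evaluate its tests on the snaps, and permit in each cell the transitions allowed by its current state. ∎

## 4 Conditions for Decidability of Global Properties

Theorem 2 uses a bounded grid, does not count processes, and concerns finite computations. We examine these restrictions in turn, and treat deadlock detection along with counting.

A *queue automaton* $\mathcal M$ is a finite automaton whose transitions are labeled $!a$ (append $a$) or $?a$ (remove $a$ from the head). A sequence of operations is *valid* if it can be executed from the empty queue and ends with the empty queue. Given distinct states $z_0,z_f$, we say that $\mathcal M$ *accepts* if some path from $z_0$ to $z_f$ has a valid label sequence. Acceptance is undecidable [11].

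**Lemma 6.** *A sequence of operations is valid iff it can be given strictly increasing positive times such that, for all $a$ and all real $t$, the operation $!a$ occurs at $t$ iff $?a$ occurs at $t+1$.*

*Proof.* Such times give a bijection from writes to later reads that preserves letters and order. This is validity.

Conversely, assign times to a valid sequence from left to right. A read receives the time of its write plus one. A write receives a positive time after the previous operation and, if the queue is nonempty, before its head is due to be read. By induction, the head is always due strictly after the latest assigned time. So these choices are possible and the times increase strictly. ∎

**Unbounded Sampling.**

**Proposition 1.** *It is undecidable whether $\mathcal D$ accepts a word of $\bigcup_k\mathcal F_k(A)$, even for one clock and no invariants or location guards.*

*Proof.* Let $A$ be the messenger automaton with $\Delta=1$. Read $\mathit{put}_a$ as $!a$ and $\mathit{get}_a$ as $?a$. Let $\mathcal D$ accept the tidy footprints in which each cell contains at most one such location, and the resulting operations label a path of $\mathcal M$ from $z_0$ to $z_f$. By (M) and Lemma 6, an accepted footprint gives a valid sequence.

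Conversely, time a valid sequence by Lemma 6. Use one messenger per write and a grid that contains all operation times. ∎

**Counting Processes.** We next let one process take over the work of the observer. The gTA $A_{\mathcal M}$ has one clock and no invariants. It consists of the messengers with $\Delta=1$ and a *leader part*.

The locations of the leader part are the states of $\mathcal M$, the transitions of $\mathcal M$, and $\mathit{fin}$. There are unguarded transitions $\hat q\to z_0$ and $z_f\to\mathit{fin}$. Each transition $\tau$ of $\mathcal M$ from $z$ to $z'$ gives
$$z\xrightarrow{x>0,\ x\leftarrow0}\tau\xrightarrow{x=0,\ [\gamma_\tau]}z',$$
where $\gamma_\tau=\mathit{put}_a$ if $\tau$ is labeled $!a$, and $\gamma_\tau=\mathit{get}_a$ if it is labeled $?a$. The messenger transition into a put or get location $\gamma$ is replaced by one copy with location guard $\tau$ for each $\tau$ with $\gamma_\tau=\gamma$.

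**Lemma 7.** *$\mathcal M$ accepts iff some $A_{\mathcal M}^n$ reaches a configuration with exactly one process in $\mathit{fin}$ and all others in $\mathit{done}$.*

*Proof.* If $\mathcal M$ accepts, time its operations by Lemma 6. Use one leader and one messenger per write. At each operation, the leader enters $\tau$, the corresponding messenger enters $\gamma_\tau$, the leader leaves $\tau$, and the messenger leaves $\gamma_\tau$.

Conversely, the process in $\mathit{fin}$ is the only one that ever entered the leader part. It spends zero time in each location $\tau$, and these visits have strictly increasing positive times.

If it performs $!a$ at time $t$, it sees a messenger in $\mathit{put}_a$. By (M), this messenger enters $\mathit{get}_a$ at $t+1$, which requires the leader to perform $?a$ then. If it performs $?a$ at $t+1$, it sees a messenger in $\mathit{get}_a$. By (M), this messenger entered $\mathit{put}_a$ at $t$, which required the leader to perform $!a$ then. So Lemma 6 applies. ∎

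Fix an arbitrary set $\Phi\subseteq\mathbb N^D$. The input of the problem $\mathrm{Reach}(\Phi)$ is a gTA $A$ with distinct locations $p_1,\dots,p_D$. The question is whether some $A^n$ reaches a configuration in which all processes are in these locations and $(\#p_1,\dots,\#p_D)\in\Phi$.

For $S\subseteq\{1,\dots,D\}$, let $\Phi_S$ consist of the vectors of $\Phi$ whose nonzero entries are exactly those in $S$. Call $\Phi_S$ *cofinal* if, for every $N$, it contains a vector whose entries in $S$ are all at least $N$.

**Theorem 4 (Counting Dichotomy).** *If every $\Phi_S$ is finite or cofinal, then $\mathrm{Reach}(\Phi)$ is in EXPSPACE. Otherwise it is undecidable, even for one clock and no invariants.*

For example, majority and parity conditions are decidable, whereas $\Phi=\{1\}\times\mathbb N$ is not.

*Proof.* For the upper bound, treat each $S$ separately. If $\Phi_S$ is finite, only finitely many fixed network sizes matter, and TA reachability is in PSPACE [3].

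Let $\Phi_S$ be cofinal. To any computation we can add a process that repeats each transition of a chosen process immediately after it, since the same helper satisfies both guards. Thus any nonzero count of a reachable configuration can be increased. By cofinality, a vector of $\Phi_S$ is reachable iff some word of $\mathcal F_2(A)$ ends in $(\mathsf{snap},\{p_j\mid j\in S\})$. Theorem 3 decides this.

Now let $\Phi_S$ be infinite and not cofinal. Call $U\subseteq S$ *large* if, for every $N$, some $\nu\in\Phi_S$ has all entries in $U$ at least $N$, written $\nu|_U\ge N$. Some singleton is large and $S$ is not. Choose a maximal large set $U$ and put $U'=S\setminus U$. Both sets are nonempty.

Consider the sets
$$E_N=\{\nu|_{U'}\mid\nu\in\Phi_S,\ \nu|_U\ge N\}.$$
They are nonempty and decrease with $N$. For sufficiently large $N$ they are finite, since no $U\cup\{j\}$ with $j\in U'$ is large. Fix $N\ge1$ from which they are constant, and a componentwise maximal $b\in E_N$. Then:

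1. If $\nu\in\Phi_S$, $\nu|_U\ge N$ and $\nu|_{U'}\ge b$, then $\nu|_{U'}=b$.
2. There are $\nu\in\Phi_S$ with $\nu|_{U'}=b$ and all entries in $U$ arbitrarily large.

Choose $f\in U'$ and $g\in U$. We extend $A_{\mathcal M}$ as follows.

- Put $p_f=\mathit{fin}$ and $p_g=\mathit{done}$. The other $p_j$ are new locations.
- Add $N$ *filler* locations for each $j\in U$, $b_j$ fillers for each $j\in U'\setminus\{f\}$, and $b_f-1$ fillers for $f$. A filler for $j$ can be entered freely from $\hat q$. Its only exit leads to $p_j$ and has location guard $z_0$.
- Replace $\hat q\to z_0$ by a chain of transitions through new locations, guarded by each filler in turn. Call a process that enters this chain a *leader*.

Suppose that all processes end in the $p_j$, with count vector $\nu\in\Phi$. Every non-leader has passed a guard that only a leader can satisfy, so a leader exists. Every leader ends in $\mathit{fin}$ and has passed the whole chain. Hence every filler was visited, and different fillers were visited by different non-leaders. The locations $p_j$ with $j\notin S$ are unreachable. Therefore $\nu\in\Phi_S$, $\nu|_U\ge N$ and $\nu|_{U'}\ge b$.

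By (1), $\nu_f=b_f$, so the leader is unique. Deleting the filler processes and contracting the chain gives a computation as in Lemma 7. Thus $\mathcal M$ accepts.

Conversely, let $\mathcal M$ accept with $r$ writes. By (2), choose $\nu\in\Phi_S$ with $\nu|_{U'}=b$ and $\nu|_U\ge N+r$. At time $0$, distribute $\nu_j$ processes over the fillers for $j$, covering all of them, except that we use $\nu_f-1$ processes for $f$ and $\nu_g-r$ for $g$. One leader passes the chain, and the filler processes then exit. The leader and $r$ messengers continue as in Lemma 7. The final count vector is $\nu$. ∎

**Deadlock Detection.** A configuration is a *deadlock* if no discrete transition can be taken from it, immediately or after a delay. A *self-guard* is a transition whose location guard is its own source. It distinguishes one occupant of a location from two, and so allows a deadlock to count.

**Theorem 5.** *Whether some $A^n$ reaches a deadlock is undecidable, even for one clock, no invariants and a single self-guard. For gTAs without self-guards, with arbitrary clocks and invariants, the problem is in EXPSPACE.*

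*Proof.* Add to $A_{\mathcal M}$ a location $\mathit{spin}$ with an unguarded loop that resets $x$. Add unguarded transitions to $\mathit{spin}$ from all old locations except $\mathit{fin}$ and $\mathit{done}$. Finally add $\mathit{fin}\to\mathit{spin}$ with location guard $\mathit{fin}$.

A configuration is now a deadlock iff all processes are in $\mathit{fin}$ or $\mathit{done}$, and at most one is in $\mathit{fin}$. A computation reaching it uses no new transition. At least one process is in $\mathit{fin}$, because messengers cannot start without a leader. Undecidability follows from Lemma 7.

Now let $A$ have no self-guards. Consider a deadlock reached at time $t$. Let $S$ be its set of occupied locations, and let $J$ be the interval of times to which it can delay. Delaying preserves both $S$ and being a deadlock. So we may assume that $J$ has one of three shapes:
$$\{t\},\qquad[t,\infty),\qquad[t,t')\text{ with no integer in }(t,t').$$
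On some grid with at most three offsets, $t$ is a grid time and, in the third case, $t'$ is the next one.

Without self-guards, a location guard holds iff it belongs to $S\cup\{\top\}$. The deadlock therefore satisfies two conditions:

- (i) No process can, by delaying to a time in $J$, enable a transition of $UG(A)$ whose location guard is in $S\cup\{\top\}$.
- (ii) If $J$ is bounded, some process cannot delay to any time outside $J$.

Conversely, a configuration with occupied set $S$ that satisfies (i) and (ii), for $J$ of one of these shapes, is a deadlock. For fixed $S$ and a fixed shape, both conditions on a process depend only on its grid region.

Enumerate $S$, the shape and $k\le3$. Apply Lemma 5 with the set $K$ defined by (i), and search for a footprint ending in $(\mathsf{snap},S)$. If $J$ is bounded, guess along with it the region path of one fitting run that ends as required by (ii). By statement 2 of Theorem 2 for one process, the search succeeds iff such a configuration is reachable. It uses exponential space. ∎

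**Infinite Computations.** Theorem 1 also covers infinite computations of its restricted class. This part cannot be extended to all gTAs.

**Proposition 2.** *There is a one-clock gTA $A$ such that no timed Büchi automaton, even with silent transitions, accepts exactly the infinite time-divergent sequences of timed transitions of one process in $A^\infty$.*

*Proof.* Take the transitions
$$\hat q\xrightarrow{x\leftarrow0}\mathit{ping},\qquad\mathit{ping}\to\mathit{rest},\qquad\mathit{rest}\xrightarrow{x=1,\ x\leftarrow0}\mathit{ping},$$
with invariant $x\le0$ on $\mathit{ping}$. Add a loop $\tau$ on $\hat q$ with location guard $\mathit{ping}$. Each process visits $\mathit{ping}$ at no more than one phase. Hence $\tau$ occurs at finitely many phases in every computation. With $r$ helpers, one process can take $\tau$ at exactly the times $m+j/(r+1)$, for $m\in\mathbb N$ and $1\le j\le r$.

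Suppose that the required automaton exists and has fewer than $r$ clocks. Take an accepting run on this sequence, and modify it for $m=1,2,\dots$ as follows. After time $m$, the transition $\tau$ occurs at $r$ phases, each in every unit interval. One of them differs from the phases of the last resets of all clocks up to time $m$. Apply to the part after time $m$ a warp that fixes those reset phases and moves this phase to one not used before. By the argument of Lemma 1, the result is again a run.

Each time stamp changes only finitely often and keeps its integer part. The limit is therefore a time-divergent run with the same transitions, so it is accepting. But it takes $\tau$ at infinitely many phases, a contradiction. ∎

## 5 Conclusion

We extended summary automata from a fixed number of processes to the whole population of a DTN. For finite computations sampled on a grid with $k$ points per time unit, the possible sequences of occupied sets form a regular language. Each such sequence determines exactly which local behaviors can accompany it. This gives an EXPSPACE-complete verification problem for global properties, a full classification of fixed counting conditions on the final configuration, and an algorithm for deadlock detection without self-guards.

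Our results are theoretical. The summary automaton can be doubly exponential, and we have not implemented it. A zone-based construction would be a natural next step. We also leave open whether $\omega$-regular properties of infinite footprints are decidable, since Proposition 2 rules out only an exact timed summary.
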